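# A Representer Theorem for Non-linear Hawkes Processes with Unit Dual Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representer theorems give an explicit form to estimators defined by optimization over a reproducing kernel Hilbert space (RKHS). Kim and Iwata (2026) proved one for linear Hawkes processes, in which the triggering kernels are expanded in equivalent kernels with all dual coefficients equal to one. Their theorem requires the identity link, so the fitted intensity can be negative. We extend it to every continuous non-decreasing link, using a convex extension of the least squares contrast. Both the equivalent kernels and the unit coefficients are preserved. For the ReLU link we also treat the exact, non-convex least squares problem. Its local minimizers have dual coefficients in $\{0,1\}$, and for analytic RKHS kernels they are determined by finitely many real numbers. Finally, for the identity, ReLU and soft-plus links, we show that the unit-coefficient estimator recovers the intensity at the minimax rate, even when inhibition drives the intensity to zero. When no single event can silence the process, the triggering kernels are recovered at the same rate by $O(\log T)$ evaluations of one closed-form formula, where $T$ is the observation horizon.

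## 1 Introduction

Kernel methods estimate a function by minimizing a penalized loss over an RKHS. When the loss depends on finitely many function values, the representer theorem confines the minimizer to a finite-dimensional span (Wahba, 1990; Schölkopf et al., 2001), and only the dual coefficients remain to be computed.

Losses for point processes also contain an integral over the observation window. Flaxman et al. (2017) showed that a quadratic integral can be absorbed into the penalty, which replaces the RKHS kernel with an *equivalent kernel*. Kim et al. (2025) combined this idea with the least squares contrast for Poisson processes and found that all dual coefficients equal one.

Kim and Iwata (2026) proved the corresponding theorem for linear multivariate Hawkes processes, and named linearity as its first limitation. Inhibition calls for a non-linear link that keeps the intensity non-negative (Brémaud and Massoulié, 1996), and the integral is then no longer quadratic. For the ReLU link, the representer theorems of Bonnet and Sangnier (2025) concern approximations of the loss, and they leave a number of dual coefficients that grows with the data.

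In this paper we remove the restriction to linear models.

- **General links.** The unit-coefficient expansion holds for every continuous non-decreasing link, with equivalent kernels that do not depend on the link (Theorem 1). The identity link gives back the theorem of Kim and Iwata.
- **Exact least squares with ReLU.** Without smoothing or discretization, every local minimizer has binary dual coefficients (Theorem 2). For analytic RKHS kernels the problem reduces exactly to a finite-dimensional one (Proposition 3).
- **Accuracy and cost.** The unit-coefficient estimator attains the minimax rate with no logarithmic factor. Under a positivity condition, $O(\log T)$ evaluations of the representer formula suffice (Theorem 5 and Proposition 6).

## 2 Proposed Method

### 2.1 Preliminary: Non-linear Hawkes Processes

Let $(N_1,\dots,N_U)$ be a counting process on $\mathbb R_+$ with no simultaneous jumps, started from an empty history. We observe its events $(t_n,u_n)_{n=1}^N$ in $[0,T]$, where $u_n\in\mathcal U=\{1,\dots,U\}$, and write $\mathcal N_j=\{n:u_n=j\}$. Fix a support window $A>0$ and put $\chi_n(t)=\mathbf 1_{0<t-t_n\le A}$. A non-linear Hawkes process has intensities

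$$
\lambda_i(t)=\varphi\Big(\mu_i+\sum_n g_{iu_n}(t-t_n)\chi_n(t)\Big),\qquad i\in\mathcal U, \tag{1}
$$

where the link $\varphi$ is known, continuous and non-decreasing. The main examples are the identity, the ReLU $x_+=\max(x,0)$, and the soft-plus $w^{-1}\log(1+e^{wx})$.

Our objectives separate over $i$. We therefore fix $i$ and write $\theta=(\mu,g)$ for $(\mu_i,g_{i1},\dots,g_{iU})$. Let $k$ be a continuous positive semi-definite kernel on $[0,A]$, normalized so that $k(s,s)\le1$, and let $\mathcal H_k$ be its RKHS. The parameter $\theta$ lies in the Hilbert space $\mathcal H=\mathbb R\times\mathcal H_k^U$. Define

$$
\psi_j(t)=\sum_{n\in\mathcal N_j}k(\cdot,t-t_n)\chi_n(t),\qquad \psi(t)=(\psi_j(t))_{j\in\mathcal U},\qquad \Psi(t)=(1,\psi(t)).
$$

The argument of $\varphi$ in (1) is then $x_\theta(t)=\langle\theta,\Psi(t)\rangle$. For $\gamma>0$, the penalized least squares contrast is

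$$
J(\theta)=\int_0^T\varphi(x_\theta(t))^2dt-2\sum_{n\in\mathcal N_i}\varphi(x_\theta(t_n))+\frac1\gamma\|g\|^2 . \tag{2}
$$

### 2.2 A Representer Theorem for Non-linear Hawkes Processes

Let $\Phi(x)=\int_0^x\varphi$. Alongside $J$ we consider the convex objective

$$
F_\gamma(\theta)=2\int_0^T\Phi(x_\theta(t))\,dt-2\sum_{n\in\mathcal N_i}x_\theta(t_n)+\frac1\gamma\|g\|^2 , \tag{3}
$$

which is the point process version of the matching loss (Auer et al., 1996). For the identity link, $F_\gamma=J$. For the ReLU link,

$$
F_\gamma(\theta)=J(\theta)+2\sum_{n\in\mathcal N_i}(-x_\theta(t_n))_+ , \tag{4}
$$

so the two agree at every parameter that gives the observed events positive intensity.

For a measurable set $S\subset[0,T]$, define equivalent kernels $h^S_j(\cdot,s')\in\mathcal H_k$ by the Fredholm system

$$
\begin{aligned}
&\frac1\gamma h^S_j(s,s')+\sum_{l\in\mathcal U}\int_0^AV^S_{jl}(s,t)\,h^S_l(t,s')\,dt=\sum_{n\in\mathcal N_j}k(s,s'-t_n)\chi_n(s'),\\
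&V^S_{jl}(s,t)=\sum_{n\in\mathcal N_j}\sum_{n'\in\mathcal N_l}k(s,t+t_{n'}-t_n)\,\chi_n(t+t_{n'})\,\mathbf 1_S(t+t_{n'}).
\end{aligned} \tag{5}
$$

The proof below shows that this system has a unique solution. For the baseline, put

$$
h_0^S(t)=1-\int_S\sum_n h^S_{u_n}(t'-t_n,t)\,\chi_n(t')\,dt'. \tag{6}
$$

We drop the superscript when $S=[0,T]$. In that case $h_1,\dots,h_U$ are exactly the equivalent kernels of Kim and Iwata (2026). They depend on neither $i$ nor $\varphi$.

**Theorem 1.** *Let $\varphi$ be continuous and non-decreasing, with $\inf\varphi<|\mathcal N_i|/T<\sup\varphi$. Then $F_\gamma$ has a minimizer. All minimizers have the same triggering kernels and, almost everywhere, the same intensity. A point $\hat\theta=(\hat\mu,\hat g)$ is a minimizer if and only if*

$$
\begin{aligned}
\hat g_j(s)&=\sum_{n\in\mathcal N_i}h_j(s,t_n)-\int_0^Th_j(s,t)\big(\hat\mu+d(t)\big)dt,\qquad j\in\mathcal U,\\
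\hat\mu&=\frac{\sum_{n\in\mathcal N_i}h_0(t_n)-\int_0^Th_0(t)d(t)\,dt}{\int_0^Th_0(t)\,dt},
\end{aligned} \tag{7}
$$

*where $d=\varphi(x_{\hat\theta})-x_{\hat\theta}$. The denominator is positive.*

*Proof.* We first solve a linear problem, in enough generality to cover Theorem 2 as well. Let $\Xi_S=\int_S\psi(t)\otimes\psi(t)\,dt$, a bounded positive operator on $\mathcal H_k^U$. Expanding $\psi$ and shifting the integration variable by $t_{n'}$ gives

$$
(\Xi_Sf)_j(s)=\sum_l\int_0^AV^S_{jl}(s,t)f_l(t)\,dt .
$$

Hence (5) has a unique solution. With $e_S=\int_S\psi(t)\,dt$, we have

$$
(h_j^S(\cdot,t))_{j\in\mathcal U}=(\gamma^{-1}I+\Xi_S)^{-1}\psi(t),\qquad h^S_0(t)=1-\langle e_S,(\gamma^{-1}I+\Xi_S)^{-1}\psi(t)\rangle . \tag{8}
$$

Completing the square gives

$$
\int_Sh_0^S(t)\,dt=\min_{f\in\mathcal H_k^U}\Big[\int_S(1+\langle f,\psi(t)\rangle)^2dt+\frac1\gamma\|f\|^2\Big].
$$

A zero minimum would force $f=0$ and then $|S|=0$. So the integral is positive whenever $|S|>0$.

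Now let $|S|>0$. For real numbers $\alpha_n$ and a bounded measurable function $d$, consider the equation

$$
\int_S\big(x_\theta(t)+d(t)\big)\Psi(t)\,dt+\frac1\gamma(0,g)=\sum_{n\in\mathcal N_i}\alpha_n\Psi(t_n). \tag{9}
$$

Its $\mathcal H_k^U$-component is $(\gamma^{-1}I+\Xi_S)g=\sum_n\alpha_n\psi(t_n)-\int_S(\mu+d)\psi$. Its real component is $\int_S(\mu+d)+\langle e_S,g\rangle=\sum_n\alpha_n$. Solve the former by (8) and substitute into the latter. This shows that (9) is equivalent to

$$
g_j=\sum_{n\in\mathcal N_i}\alpha_nh^S_j(\cdot,t_n)-\int_Sh^S_j(\cdot,t)(\mu+d(t))\,dt,\qquad \int_Sh_0^S(t)(\mu+d(t))\,dt=\sum_{n\in\mathcal N_i}\alpha_nh_0^S(t_n). \tag{10}
$$

We turn to $F_\gamma$. Choose $y_\pm$ with $\varphi(y_-)<|\mathcal N_i|/T<\varphi(y_+)$. Bounding $\Phi$ below by its tangent at $y_\pm$ gives, for a constant $C$ depending on the data,

$$
F_\gamma(\theta)\ge2\big(T\varphi(y_\pm)-|\mathcal N_i|\big)\mu-C(1+\|g\|)+\|g\|^2/\gamma .
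$$

Using $y_+$ when $\mu\ge0$ and $y_-$ otherwise shows that $F_\gamma$ is coercive. It is also convex and continuous, so it attains its minimum.

On a segment joining two minimizers, each convex term of $F_\gamma$ must be affine. The penalty then forces their $g$'s to agree. The integral forces $\Phi$ to be affine between their values of $x_\theta(t)$ for almost every $t$, so their intensities agree.

Finally, $F_\gamma$ is Gâteaux differentiable, and its minimizers are the solutions of

$$
\int_0^T\varphi(x_\theta(t))\Psi(t)\,dt+\frac1\gamma(0,g)=\sum_{n\in\mathcal N_i}\Psi(t_n).
$$

This is (9) with $S=[0,T]$, $\alpha_n=1$ and $d=\varphi(x_\theta)-x_\theta$. Thus (10) becomes (7). ∎

For the identity link $d=0$, and (7) reduces to Theorem 1 and Proposition 2 of Kim and Iwata (2026). In general the non-linearity enters only through the scalar function $d$, which we call the *link correction* and construct in Section 2.3.

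For the ReLU link, the correction can be replaced by a restriction of the time domain. This form also applies to the exact contrast (2).

**Theorem 2.** *Let $\varphi(x)=x_+$ and $\mathcal N_i\ne\emptyset$. Then $J$ has a global minimizer. Let $\hat\theta$ be any local minimizer of $J$ other than a zero fit ($\hat g=0$, $\hat\mu\le0$), and put*

$$
S=\{t\in[0,T]:x_{\hat\theta}(t)>0\},\qquad\alpha_n=\mathbf 1_S(t_n)\in\{0,1\}.
$$

*Then $|S|>0$ and*

$$
\hat g_j(s)=\sum_{n\in\mathcal N_i}\alpha_nh^S_j(s,t_n)-\hat\mu\int_Sh^S_j(s,t)\,dt,\qquad \hat\mu=\frac{\sum_{n\in\mathcal N_i}\alpha_nh_0^S(t_n)}{\int_Sh_0^S(t)\,dt}. \tag{11}
$$

*The minimizer of $F_\gamma$ is unique and satisfies (11) with its own set $S$ and all $\alpha_n=1$. Any local minimizer of $J$ that gives positive intensity to every event in $\mathcal N_i$ coincides with it.*

*Proof.* For $\alpha\in\{0,1\}^{\mathcal N_i}$, let

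$$
F^\alpha(\theta)=\int_0^T(x_\theta(t))_+^2\,dt-2\sum_{n\in\mathcal N_i}\alpha_nx_\theta(t_n)+\frac1\gamma\|g\|^2 .
$$

Since $x_+=\max_{a\in\{0,1\}}ax$, we have $J=\min_\alpha F^\alpha$. For $\alpha\neq0$, the coercivity argument above applies with $\sum_n\alpha_n$ in place of $|\mathcal N_i|$, so $F^\alpha$ attains its minimum. The minimizers of $F^0$ are exactly the zero fits. Hence $J$ attains its minimum.

Let $\hat\theta$ and $\alpha$ be as in the statement. Then $F^\alpha\ge J$, with equality at $\hat\theta$. So $\hat\theta$ is a local, and by convexity a global, minimizer of $F^\alpha$. In particular $\alpha\ne0$, and

$$
\int_0^T(x_{\hat\theta}(t))_+\Psi(t)\,dt+\frac1\gamma(0,\hat g)=\sum_{n\in\mathcal N_i}\alpha_n\Psi(t_n). \tag{12}
$$

The real component reads $\int_0^T(x_{\hat\theta})_+=\sum_n\alpha_n>0$, so $|S|>0$. Equation (12) is (9) with $d=0$, and (10) gives (11).

When all $\alpha_n=1$, we have $F^\alpha=F_\gamma$, so every minimizer of $F_\gamma$ satisfies (12) and (11) with unit coefficients. Its $g$ is unique by Theorem 1. Its $\mu$ is unique because $\int_0^T(x_\theta)_+$ is strictly increasing in $\mu$ wherever it is positive. The last assertion is the case of the previous paragraph in which all $\alpha_n=1$. ∎

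The only unknowns in (11) are the binary coefficients and the set $S$. The next result shows that $S$ is described by finitely many numbers. The proof is in Appendix A.

**Proposition 3.** *Let $\hat\theta$ be one of the minimizers in Theorem 2. If $k$ is real-analytic on a neighborhood of $[0,A]^2$, then $S$ is a finite union of intervals and points. If $k(s,s')=e^{-\beta^2(s-s')^2}$ and $\hat\mu\neq0$, the number of intervals is at most*

$$
(2N+1)\Big[1+16\beta^2A^2+16\log\Big(2+\frac{4\gamma N^3}{|\hat\mu|}\Big)\Big].
$$

For such kernels, minimizing the exact contrast (2) over $\mathcal H$ is therefore the same as minimizing it over the family (11), indexed by interval endpoints and binary coefficients.

### 2.3 Construction of the Link Correction

Given $\theta_p$, put $d=\varphi(x_{\theta_p})-x_{\theta_p}$ and let $\theta_{p+1}$ be the pair returned by (7). We call this one *pass*. A pass has unit dual coefficients and needs no step size. The proof of the following result is in Appendix B.

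**Proposition 4.** *Let $\varphi$ be non-decreasing and 1-Lipschitz. For all $\theta_0,\theta\in\mathcal H$ and all $P\ge1$,*

$$
F_\gamma(\theta_P)\le F_\gamma(\theta)+\frac1P\int_0^T(x_\theta-x_{\theta_0})^2dt. \tag{13}
$$

*In the setting of Theorem 1, the triggering kernels of $\theta_P$ converge to $\hat g$ in $\mathcal H_k^U$.*

To keep the number of passes small, we weaken the penalty gradually. For $\gamma T\ge1$, put $L=\lceil\log_2(\gamma T)\rceil$ and $\gamma_l=2^{l-L}\gamma$. Start from $\theta=0$. For $l=0,\dots,L$ in turn, make $P$ passes with $\gamma_l$ in place of $\gamma$. We call the output $\tilde\theta$ the *explicit estimator*.

### 2.4 Error and Complexity Analysis

Suppose now that the data follow (1). We make three assumptions.

**(A1)** The link is non-decreasing and 1-Lipschitz, and for some $b\ge1$,

$$
\varphi(x)\le b(1+|x|)\,\frac{\varphi(x+u)-\varphi(x)}{u}\qquad\text{for all }x\in\mathbb R,\ 0<|u|\le1 .
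$$

**(A2)** The eigenvalues of the integral operator of $k$ on $L^2[0,A]$ satisfy $\eta_l\le C_kl^{-2\sigma}$ for some $\sigma>1/2$.

**(A3)** The true parameter belongs to a class $\Theta$ determined by $R,\varepsilon>0$, $\rho\in(0,1)$ and $v\in(0,1]^U$. This class consists of the parameters for which (1) is non-negative for every history and, for all $i,j$,

$$
\mu_i^2+\sum_l\|g_{il}\|_{\mathcal H_k}^2\le R^2,\qquad\varphi(\mu_i)\ge\varepsilon,\qquad\sum_lv_l\int_0^A(g_{lj})_+\le\rho\, v_j .
$$

Let $\Theta_+\subset\Theta$ be the subclass on which $\varphi(\mu_i+g_{ij}(s))\ge\varepsilon$ for all $i,j,s$.

Assumption (A1) holds with $b=3$ for the identity, the ReLU and every soft-plus with $w\ge2$, and with a larger $b$ for smaller $w$ (Appendix C.1). Assumption (A2) holds for the Matérn kernel of smoothness $\sigma-1/2$, and for the Gaussian kernel with any $\sigma$. The last condition in (A3) is a uniform version of the usual requirement that the matrix $(\int(g_{ij})_+)_{ij}$ have spectral radius below one. The class $\Theta$ allows refractory periods, during which the intensity is exactly zero and the triggering kernels need not be identifiable.

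**Theorem 5.** *Assume (A1)–(A3) and take $\gamma=T^{-1/(2\sigma+1)}$. For every $\delta\in(0,1)$ there are $C,P_0,T_0$, depending only on $\delta,U,A$ and the constants in the assumptions, with the following property. For $T\ge T_0$, with probability at least $1-\delta$, the statements below hold for every $i$, where $\theta^*=(\mu^*,g^*)$ is the true parameter of dimension $i$.*

*(a) The estimator of Theorem 1 exists and satisfies*

$$
\frac1T\int_0^T\big(\varphi(x_{\hat\theta})-\lambda_i\big)^2dt+(\hat\mu-\mu^*)^2+\sum_j\int_0^A\varphi(\mu^*+g_j^*)\,(\hat g_j-g^*_j)^2ds\le C\,T^{-\frac{2\sigma}{2\sigma+1}}. \tag{14}
$$

*(b) If the true parameter is in $\Theta_+$, the explicit estimator with any $P\ge P_0$ also satisfies (14). For both estimators, the integrated squared error $\sum_j\int_0^A(g_j-g_j^*)^2ds$ is then at most $CT^{-2\sigma/(2\sigma+1)}$.*

The proof is in Appendix C. The weight in (14) is the intensity that follows an isolated event, and it vanishes on refractory lags. For the ReLU link and the Gaussian kernel, (14) also keeps $\hat\mu$ away from zero for large $T$, so Proposition 3 gives $O(N\log N)$ intervals.

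The rate cannot be improved, as Appendix D shows.

**Proposition 6.** *Assume (A1). Let $\mathcal H_k$ be the Sobolev space $H^\sigma[0,A]$, $\sigma>1/2$, up to equivalence of norms, and suppose that $\varphi(\mu_0)\ge\varepsilon$ for some $|\mu_0|<R$. There is $c>0$ such that, for large $T$, every estimator has integrated squared error at least $cT^{-2\sigma/(2\sigma+1)}$ with probability at least $1/2$ at some point of $\Theta_+$. The same holds for the first term of (14).*

With $P=P_0$, the explicit estimator uses $O(\log T)$ passes. If $k$ is represented by $M$ features, as in Kim and Iwata (2026), then $\Xi_{[0,T]}$ is their $MU\times MU$ matrix. One eigendecomposition, costing $O(M^3U^3)$, serves every dimension, every $\gamma_l$ and every pass. Each pass then costs $O(M^2U^2)$ per dimension, plus the evaluation of $\int_0^Td(t)\psi(t)\,dt$. For the ReLU link, this integral runs only over the times at which the current $x_\theta$ is negative.

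## 3 Related Work

The closest work is Kim and Iwata (2026), whose equivalent kernels we reuse. They treat the identity link and give no error bounds. Hansen (2010) obtained a finite expansion for the penalized likelihood with an affine link. For the ReLU link he differentiated the likelihood under the hypothesis that $x_\theta$ has finitely many zeros; Proposition 3 proves a finiteness property of this kind for least squares minimizers. Bonnet and Sangnier (2025) obtained representer theorems for an approximate likelihood and for an upper bound on (2). Mummalaneni and Jain (2026) maximize the ReLU likelihood over finitely many random features, with the negative part of $x_\theta$ smoothed and evaluated on a grid.

Objectives built from the antiderivative of a link go back at least to Auer et al. (1996). Related estimating equations for event data appear in Wang et al. (2016), Juditsky et al. (2020) and Davis and Kresin (2026). A pass is a quadratic majorization step in the sense of Böhning and Lindsay (1988), and (13) follows the standard analysis of such steps (Beck and Teboulle, 2009). The geometric schedule of penalties is borrowed from Marteau-Ferey et al. (2019), who used it for Newton's method.

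Nonparametric error bounds for Hawkes processes were established by Reynaud-Bouret and Schbath (2010) and Hansen et al. (2015). For non-linear links, Sulem et al. (2024) proved posterior contraction in $L^1$. With the ReLU link their parameter space requires $\|(-g_{ij})_+\|_\infty<\mu_i$, which Theorem 5(a) does not. Our use of isolated events is in the spirit of their excursion argument. The exponent in (14) is the classical one; our contribution is that a unit-coefficient estimator attains it. The noise bound in our proof is a continuous-time form of the log-determinant argument for self-normalized martingales (Lai and Wei, 1982; Abbasi-Yadkori et al., 2011; Akhavan et al., 2025). The curvature bound is analogous to the self-concordance bounds of Bach (2010).

## 4 Conclusion

We have extended the unit-coefficient representer theorem from linear Hawkes processes to arbitrary continuous monotone links. For the ReLU link and analytic RKHS kernels, we obtained a finite-dimensional reduction of the exact least squares problem. For the standard links, the unit-coefficient estimator is minimax optimal.

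*Limitations:* We give no algorithm for finding a global minimizer of the non-convex contrast (2), and the error bounds concern (3). The $O(\log T)$ bound is proved only on $\Theta_+$, and it treats the kernel and the integrals in (7) as exact. The choice of $\gamma$ uses the smoothness $\sigma$, and the constants may grow quickly with $U$ and $A$. We report no experiments.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Akhavan, A., Shidani, A., Ayoub, A., Janz, D. (2025). Bernstein-type dimension-free concentration for self-normalised martingales. arXiv:2507.20982.
- Auer, P., Herbster, M., Warmuth, M. (1996). Exponentially many local minima for single neurons. *NeurIPS 8*.
- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.
- Beck, A., Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.
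- Böhning, D., Lindsay, B. (1988). Monotonicity of quadratic-approximation algorithms. *Ann. Inst. Statist. Math.* 40.
- Bonnet, A., Sangnier, M. (2025). Nonparametric estimation of Hawkes processes with RKHSs. *AISTATS*.
- Brémaud, P., Massoulié, L. (1996). Stability of nonlinear Hawkes processes. *Ann. Probab.* 24.
- Davis, L., Kresin, C. (2026). Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.
- Flaxman, S., Teh, Y. W., Sejdinovic, D. (2017). Poisson intensity estimation with reproducing kernels. *Electron. J. Stat.* 11.
- Hansen, N. R. (2010). Penalized maximum likelihood estimation for generalized linear point processes. arXiv:1003.0848.
- Hansen, N. R., Reynaud-Bouret, P., Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli* 21.
- Juditsky, A., Nemirovski, A., Xie, L., Xie, Y. (2020). Convex parameter recovery for interacting marked processes. *IEEE J. Sel. Areas Inf. Theory* 1.
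- Kim, H., Iwata, T. (2026). A representer theorem for Hawkes processes via penalized least squares minimization. *ICLR*. arXiv:2510.08916.
- Kim, H., Iwata, T., Fujino, A. (2025). K²IE: Kernel method-based kernel intensity estimators for inhomogeneous Poisson processes. *ICML*.
- Lai, T. L., Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- Marteau-Ferey, U., Bach, F., Rudi, A. (2019). Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*.
- Mummalaneni, J., Jain, S. (2026). An extreme learning machine for nonlinear Hawkes processes. arXiv:2612.33560.
- Reynaud-Bouret, P., Schbath, S. (2010). Adaptive estimation for Hawkes processes; application to genome analysis. *Ann. Statist.* 38.
- Schölkopf, B., Herbrich, R., Smola, A. (2001). A generalized representer theorem. *COLT*.
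- Sulem, D., Rivoirard, V., Rousseau, J. (2024). Bayesian estimation of nonlinear Hawkes processes. *Bernoulli* 30.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wahba, G. (1990). *Spline Models for Observational Data*. SIAM.
- Wang, Y., Xie, B., Du, N., Song, L. (2016). Isotonic Hawkes processes. *ICML*.

## Appendix A. Proof of Proposition 3

By (12),

$$
\hat g_j=\gamma\sum_{n\in\mathcal N_i}\alpha_n\psi_j(t_n)-\gamma\int_0^T(x_{\hat\theta})_+\psi_j\,dt=\int_{[0,A]}k(\cdot,s)\,\nu_j(ds)
$$

for a signed measure $\nu_j$. Each $\psi_j(t)$ has at most $N$ terms, and $\int(x_{\hat\theta})_+=\sum_n\alpha_n\le N$. So the total variation satisfies $\|\nu_j\|\le2\gamma N^2$. If $k$ is analytic, this formula extends $\hat g_j$ analytically to a neighborhood of $[0,A]$.

The points $t_n$ and $t_n+A$ cut $(0,T)$ into at most $2N+1$ open pieces. On a piece $(t^-,t^+)$ every $\chi_n$ is constant, so $x_{\hat\theta}$ extends analytically to a neighborhood of $[t^-,t^+]$. It therefore vanishes identically on the piece or has finitely many zeros there. This proves the first claim.

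Now let $k$ be Gaussian. If every $\chi_n$ vanishes on the piece, $x_{\hat\theta}$ is constant there. Otherwise $t^+\le t^-+A$, and $x_{\hat\theta}$ agrees on the piece with the entire function

$$
f(y)=\hat\mu+\int e^{-\beta^2(y-s)^2}\nu(ds).
$$

Here $\nu$ is a sum of at most $N$ translates of the $\nu_j$. It is supported in $(-\infty,t^-+A]$, and $\|\nu\|\le2\gamma N^3$.

Put $\Lambda=\log(2+4\gamma N^3/|\hat\mu|)$, $r=A+\sqrt\Lambda/\beta$ and $y_0=t^-+r$. Then

$$
|f(y_0)|\ge|\hat\mu|-\|\nu\|e^{-\Lambda}\ge|\hat\mu|/2,\qquad \max_{y\in\mathbb C,\ |y-y_0|=er}|f(y)|\le(|\hat\mu|+\|\nu\|)\,e^{e^2\beta^2r^2}.
$$

The piece lies in the disc $|y-y_0|\le r$. By Jensen's formula, the number of zeros in this disc is at most

$$
\Lambda+e^2\beta^2r^2\le\Lambda+2e^2(\beta^2A^2+\Lambda)\le16(\beta^2A^2+\Lambda).
$$

A piece with $q$ zeros contributes at most $q+1$ intervals. Summing over the pieces gives the bound. ∎

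## Appendix B. Proof of Proposition 4

Let $D(y,x)=\Phi(y)-\Phi(x)-\varphi(x)(y-x)$. The assumptions give $0\le2D(y,x)\le(y-x)^2$. Write $x_p=x_{\theta_p}$ and

$$
G_p(\theta)=F_\gamma(\theta)+\int_0^T\big[(x_\theta-x_p)^2-2D(x_\theta,x_p)\big]dt .
$$

Then $F_\gamma(\theta)\le G_p(\theta)\le F_\gamma(\theta)+\int(x_\theta-x_p)^2$. Up to an additive constant, $G_p$ is the quadratic functional

$$
\int_0^T\big[x_\theta^2+2(\varphi(x_p)-x_p)x_\theta\big]dt-2\sum_{n\in\mathcal N_i}x_\theta(t_n)+\frac1\gamma\|g\|^2 .
$$

Its stationarity equation is (9) with $S=[0,T]$, $\alpha_n=1$ and $d=\varphi(x_p)-x_p$. So $\theta_{p+1}$ minimizes it, and $G_p(\theta)\ge G_p(\theta_{p+1})+\int(x_\theta-x_{p+1})^2$. Consequently,

$$
F_\gamma(\theta_{p+1})\le F_\gamma(\theta)+\int_0^T(x_\theta-x_p)^2dt-\int_0^T(x_\theta-x_{p+1})^2dt .
$$

Taking $\theta=\theta_p$ shows that $F_\gamma(\theta_p)$ is non-increasing. Summing over $p<P$ for a fixed $\theta$ then gives (13). Since $F_\gamma-\|g\|^2/\gamma$ is convex, $F_\gamma(\theta)-F_\gamma(\hat\theta)\ge\|g-\hat g\|^2/\gamma$. With (13), this proves the convergence. ∎

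## Appendix C. Proof of Theorem 5

The proof compares the noise with a quadratic form that bounds the curvature of $F_\gamma$ from below. The curvature can vanish where the intensity is zero, but the noise vanishes there too.

Throughout, $T\ge1$, and $c,C$ are positive constants that depend only on the quantities listed in the theorem.

### C.1 The link and notation

We first verify the examples of (A1). The identity is immediate. The ReLU satisfies $0\le\varphi\le b_0(1+|x|)\varphi'$ almost everywhere with $b_0=1$. So does the soft-plus with $b_0=\max(1,2/w)$, because

$$
\varphi/\varphi'=w^{-1}(1+e^{-wx})\log(1+e^{wx})\le x_++2/w .
$$

If $q$ is the difference quotient in (A1), it follows that $\min(\varphi(x),\varphi(x+u))\le b_0(2+|x|)q$. Since $\varphi(x)$ exceeds this minimum by at most $q$, (A1) holds with $b=3b_0$.

In general, (A1) implies $\varphi'\ge\varphi/(b(1+|x|))$ almost everywhere. The function $1/(1+|x|)$ is not integrable at either infinity, and $\varphi(\mu^*)>0$. Hence $\sup\varphi=\infty$ and $\inf\varphi\le0$. Theorem 1 therefore applies whenever $\mathcal N_i\ne\emptyset$.

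Write $\lambda=\lambda_i$, $x^*=x_{\theta^*}$, $z(t)=1+\sum_n\chi_n(t)$ and $K=b(1+R)$. Then

$$
\|\Psi(t)\|\le z(t),\qquad 0\le\lambda(t)\le b(1+|x^*(t)|)\le Kz(t).
$$

In particular the process does not explode. Define

$$
\omega(t)=\frac{\lambda(t)}{Kz(t)^2}\in[0,1],\qquad\Gamma_t=\int_0^t\omega\,\Psi\otimes\Psi\,ds .
$$

The processes $z$, $\omega$ and $\Psi$ are predictable and piecewise continuous. For $\Delta=(a,f)\in\mathcal H$, write

$$
\Gamma(\Delta)=\int_0^T\omega\,x_\Delta^2\,dt,\qquad|\Delta|_2^2=a^2+\sum_j\int_0^Af_j^2,\qquad|\Delta|_*^2=a^2+\sum_j\int_0^A\varphi(\mu^*+g_j^*)f_j^2 .
$$

### C.2 Crowded and isolated events

For $m\ge1$, let $S_m=\{t\in[0,T]:z(t)=m\}$. Let $W_m$ be $|S_m|$ plus the number of events whose window $(t_n,t_n+A]$ meets $S_m$. On $S_m$ the function $x_\Delta$ is a sum of $m$ terms, so Cauchy–Schwarz gives

$$
\int_{S_m}x_\Delta^2\,dt\le mW_m|\Delta|_2^2 . \tag{C1}
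$$

**Lemma 7.** *The number $Y$ of events in any interval of length $3A$ satisfies $\mathbb Ee^{cY}\le C$. Moreover, $\mathbb EW_m\le CTe^{-cm}$.*

*Proof.* Choose $\zeta>0$ with $\rho'=\rho e^{\zeta(1+A)}<1$. Fix $t$, and put $q_l(s)=\zeta v_le^{-\zeta(t-s)}$ for $s\le t$ and $X=\sum_{t_n\le t}q_{u_n}(t_n)$. We have $e^{q_l}-1\le e^\zeta q_l$ and

$$
\lambda_l(s)\le K+\sum_n(g^*_{lu_n})_+(s-t_n)\chi_n(s).
$$

The last condition in (A3) therefore gives

$$
\sum_l\int_0^t(e^{q_l}-1)\lambda_l\,ds\le e^\zeta UK+\rho'X .
$$

The variable $\exp\big(X-\sum_l\int_0^t(e^{q_l}-1)\lambda_l\,ds\big)$ is the terminal value of an exponential supermartingale, so its mean is at most one. Hence $\mathbb Ee^{(1-\rho')X}\le C$. Each event in $[t-3A,t]$ contributes at least $\zeta e^{-3A\zeta}\min_lv_l$ to $X$, which proves the first claim.

Cover $(0,T]$ by the blocks $((p-1)A,pA]$, and let $Y_p$ count the events in $((p-2)A,(p+1)A]$. Block $p$ contributes at most $(A+Y_p)\mathbf 1_{Y_p\ge m-1}$ to $W_m$. Taking expectations and summing proves the second claim. ∎

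Call an event *isolated* if $t_n+A\le T$ and no other event lies within distance $A$ of it.

**Lemma 8.** *For large $T$, with probability at least $1-\delta$, there are at least $cT$ isolated events of each type, and $\Gamma(\Delta)\ge cT|\Delta|_*^2$ for all $\Delta\in\mathcal H$.*

*Proof.* Let $n_T=\lfloor T/(4A)\rfloor$ and $s_p=4Ap$ for $0\le p<n_T$. Let $E_{pj}$ be the event that $(s_p,s_p+4A]$ contains exactly one point, which has type $j$ and lies in $(s_p+2A,s_p+3A]$. On $E_{pj}$ this point is isolated, and $z=1$ on $(s_p+A,s_p+2A]$.

By Lemma 7 and Markov's inequality, there is a constant $y$ such that $N\le yn_T/2$ with probability at least $1-\delta/2$. In that case at least half of the disjoint intervals $(s_p-A,s_p]$ contain at most $y$ points.

Suppose that $(s_p-A,s_p]$ contains at most $y$ points. Along any path in $E_{pj}$, the total intensity on the block is at most $UK(y+2)$. The intensity of type $j$ at the new point is $\varphi(\mu_j^*)\ge\varepsilon$. Thus, with $(\mathcal F_t)$ the natural filtration,

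$$
\mathbb P(E_{pj}\mid\mathcal F_{s_p})\ge\kappa:=\varepsilon A\,e^{-4AUK(y+2)} .
$$

The martingale sum $\sum_p\big(\mathbf 1_{E_{pj}}-\mathbb P(E_{pj}\mid\mathcal F_{s_p})\big)$ has variance at most $n_T$. By Chebyshev's inequality, outside an event of probability at most $\delta/2+16U/(\kappa^2n_T)$, we have $\sum_p\mathbf 1_{E_{pj}}\ge\kappa n_T/4$ for every $j$. Then also $|S_1|\ge cT$.

On $S_1$ we have $x_\Delta=a$ and $\omega\ge\varepsilon/K$. At lag $s\in(0,A]$ after an isolated event of type $j$, we have $x_\Delta=a+f_j(s)$ and $\omega=\varphi(\mu^*+g_j^*(s))/(4K)$. These sets of times are disjoint, so

$$
\Gamma(\Delta)\ge cT\Big[a^2+\sum_j\int_0^A\varphi(\mu^*+g_j^*)(a+f_j)^2\Big].
$$

The lemma follows from $f_j^2\le2(a+f_j)^2+2a^2$ and $0\le\varphi(\mu^*+g_j^*)\le2K$. ∎

### C.3 The noise

Put

$$
Z_t=\int_0^t\Psi\,(dN_i-\lambda\,ds),\qquad B_t=\gamma^{-1}I+\Gamma_t,\qquad Q_t=\langle Z_t,B_t^{-1}Z_t\rangle .
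$$

**Lemma 9.** $\mathbb EQ_T\le C(\gamma T)^{1/(2\sigma)}$.

*Proof.* Let $\xi_t=\langle Z_{t-},B_t^{-1}\Psi(t)\rangle$ and $\ell_t=\langle\Psi(t),B_t^{-1}\Psi(t)\rangle$. The operator $B_t$ is continuous and piecewise $C^1$. Differentiating between jumps and adding the jumps gives

$$
dQ_t=(2\xi_t+\ell_t)\,dN_i(t)-2\xi_t\lambda(t)\,dt-\omega(t)\xi_t^2\,dt .
$$

The integrands are predictable. For fixed $T$ and $\gamma$ they are bounded by a polynomial in $N$, which has all moments by Lemma 7. Taking expectations therefore gives

$$
\mathbb EQ_T\le\mathbb E\int_0^T\ell_t\lambda(t)\,dt .
$$

Let $\Gamma^m_t=\int_0^t\mathbf 1_{S_m}\omega\,\Psi\otimes\Psi\,ds$, so that $\Gamma_t^m\preceq\Gamma_t$. On $S_m$ we have $\lambda=Km^2\omega$. Jacobi's formula for the Fredholm determinant yields

$$
\int_{S_m}\ell_t\lambda\,dt\le Km^2\int_{S_m}\omega\,\langle\Psi,(\gamma^{-1}I+\Gamma_t^m)^{-1}\Psi\rangle\,dt=Km^2\log\det(I+\gamma\Gamma^m_T).
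$$

The operator on $\mathcal H$ with quadratic form $|\cdot|_2^2$ has the eigenvalue $1$ from the baseline. Its other non-zero eigenvalues are the $\eta_l$, each repeated $U$ times. By (C1), $\omega\le1$ and the min–max principle, with $y=\gamma mW_m$,

$$
\log\det(I+\gamma\Gamma_T^m)\le\log(1+y)+U\sum_l\log(1+y\eta_l)\le Cy^{1/(2\sigma)} .
$$

The last step uses $\log(1+y)\le2\sigma y^{1/(2\sigma)}$ and bounds the sum by $\int_0^\infty\log(1+C_kyu^{-2\sigma})\,du=Cy^{1/(2\sigma)}$.

Jensen's inequality and Lemma 7 now give

$$
\mathbb EQ_T\le C\sum_{m\ge1}m^2\big(\gamma Tme^{-cm}\big)^{1/(2\sigma)}\le C(\gamma T)^{1/(2\sigma)} .\qquad∎
$$

For our choice of $\gamma$, we have $(\gamma T)^{1/(2\sigma)}=1/\gamma$. Combine Lemmas 7–9, (C1), Markov's inequality and a union bound over $i$. For large $T$ we obtain an event $\Omega_T$ of probability at least $1-\delta$ on which, for all $i$ and $\Delta$,

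$$
\mathcal N_i\ne\emptyset,\qquad\gamma Q_T\le C,\qquad\Gamma(\Delta)\ge\tau|\Delta|_*^2\ \text{ with }\tau=cT,\qquad\int_0^Tx_\Delta^2\,dt\le CT|\Delta|_2^2 . \tag{C2}
$$

After increasing $T_0$, we also have $\gamma\tau\ge1$ and $\tau\ge64Q_T$ on $\Omega_T$. The rest of the proof is deterministic.

### C.4 Approximate minimizers

**Lemma 10.** *On $\Omega_T$, let $1/(2T)\le\gamma'\le\gamma$, and suppose that $F_{\gamma'}(\theta)\le F_{\gamma'}(\theta^*)+1/\gamma'$. Then*

$$
\int_0^T(\varphi(x_\theta)-\lambda)^2dt+T|\theta-\theta^*|_*^2\le C/\gamma' .
$$

*Proof.* Let $\Delta=(a,f)=\theta-\theta^*$, $r=\max(1,\|\Delta\|)$ and $Q=Q_T$. With $D$ as in Appendix B, put

$$
\mathcal E=2\int_0^TD(x_\theta,x^*)\,dt+\|f\|^2/\gamma' .
$$

*Curvature.* Integrating (A1) gives $2D(x+u,x)\ge\varphi(x)u^2/(b(1+|x|))$ for $|u|\le1$. The map $u\mapsto D(x+u,x)$ is convex and vanishes at $0$. Since $|x_\Delta|\le rz$ and $rz\ge1$,

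$$
2D(x_\theta,x^*)\ge2rz\,D\Big(x^*+\frac{x_\Delta}{rz},x^*\Big)\ge\frac{\lambda x_\Delta^2}{rKz^2}=\frac{\omega x_\Delta^2}{r}.
$$

Hence

$$
\Gamma(\Delta)+\|f\|^2/\gamma'\le r\mathcal E . \tag{C3}
$$

By (C2), $a^2\le\Gamma(\Delta)/\tau$. Together with $\gamma\tau\ge1$ and $\gamma'\le\gamma$, this gives

$$
\langle\Delta,B_T\Delta\rangle\le2\Gamma(\Delta)+\|f\|^2/\gamma'\le2r\mathcal E . \tag{C4}
$$

It also gives $\|\Delta\|^2\le r\mathcal E/\tau+\gamma'\mathcal E$. Since $r$ equals $1$ or $\|\Delta\|$, we get

$$
r\le1+\mathcal E/\tau+\sqrt{\gamma'\mathcal E}. \tag{C5}
$$

*Comparison with the noise.* Expanding (3) gives

$$
F_{\gamma'}(\theta)-F_{\gamma'}(\theta^*)=\mathcal E-2\langle Z_T,\Delta\rangle+2\langle g^*,f\rangle/\gamma' .
$$

By the hypothesis, Cauchy–Schwarz and (C4),

$$
\mathcal E\le2\sqrt{2r\mathcal EQ}+2R\sqrt{\mathcal E/\gamma'}+\frac1{\gamma'}\le\frac{\mathcal E}2+8rQ+\frac{4R^2+1}{\gamma'} .
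$$

Thus $\mathcal E\le16rQ+(8R^2+2)/\gamma'$. By (C5) and $\tau\ge64Q$,

$$
16rQ\le16Q+\frac{\mathcal E}4+16Q\sqrt{\gamma'\mathcal E}\le16Q+\frac{\mathcal E}2+256\gamma'Q^2 .
$$

Combining the last two bounds and using $\gamma'\le\gamma$, we obtain

$$
\gamma'\mathcal E\le32\gamma Q+512(\gamma Q)^2+16R^2+4\le C .
$$

*Conclusion.* Since $\gamma'\tau\ge c/2$, (C5) now gives $r\le C$. By (C2) and (C3), $T|\Delta|_*^2\le C/\gamma'$.

It remains to show that $(\varphi(y)-\varphi(x))^2\le2D(y,x)$, which bounds the intensity error by $\mathcal E$. For $y>x$, put $q=\varphi(y)-\varphi(x)\le y-x$. The Lipschitz property gives $\varphi(u)-\varphi(x)\ge q-(y-u)$ on $[y-q,y]$. Hence $D(y,x)=\int_x^y(\varphi(u)-\varphi(x))\,du\ge q^2/2$. The case $y<x$ is symmetric. ∎

### C.5 Completion of the proof

(a) On $\Omega_T$ a minimizer exists by Appendix C.1. Every minimizer satisfies the hypothesis of Lemma 10 with $\gamma'=\gamma$. Dividing the conclusion by $T$ gives (14), because $1/(\gamma T)=T^{-2\sigma/(2\sigma+1)}$.

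(b) On $\Theta_+$ we have $|\Delta|_2^2\le C|\Delta|_*^2$. By (C2), there is therefore a constant $C_*$ such that every pair $(\gamma',\theta)$ in Lemma 10 satisfies

$$
\int_0^T(x_\theta-x^*)^2dt\le C_*/\gamma' . \tag{C6}
$$

By (C2), we may enlarge $C_*$ so that also $\int_0^T(x^*)^2dt\le C_*T$. Take $P_0=\lceil2C_*\rceil$, and note that $1/(2T)<\gamma_0\le1/T$.

We claim that stage $l$ starts at a point $\theta$ with $\int(x_\theta-x^*)^2\le2C_*/\gamma_l$. This holds for $l=0$, where $\theta=0$. If it holds at stage $l$, then (13) with comparison point $\theta^*$ shows that the output $\theta'$ of the stage satisfies

$$
F_{\gamma_l}(\theta')\le F_{\gamma_l}(\theta^*)+1/\gamma_l .
$$

By (C6), $\int(x_{\theta'}-x^*)^2\le C_*/\gamma_l=2C_*/\gamma_{l+1}$, which is the claim for stage $l+1$.

The output of stage $L$ thus satisfies Lemma 10 with $\gamma'=\gamma$, and (14) follows. For both estimators, the bound on the integrated squared error follows from $|\Delta|_2^2\le C|\Delta|_*^2$. ∎

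## Appendix D. Proof of Proposition 6

We use Theorem 2.5 of Tsybakov (2009). Suppose that $H+1\ge3$ hypotheses are pairwise $2s$-separated in a semi-distance. Suppose also that the Kullback–Leibler divergence of each from the first is at most $\alpha\log H$, with $0<\alpha<1/8$. Then, under some hypothesis, any estimator errs by at least $s$ with probability at least

$$
\frac{\sqrt H}{1+\sqrt H}\Big(1-2\alpha-\sqrt{2\alpha/\log H}\Big).
$$

For $\alpha=1/16$ and large $H$, this exceeds $3/4$.

Take $i=1$. Set all baselines to $\mu_0$ and all triggering kernels except $g_{11}$ to zero. Let $B\ge0$ be a non-zero smooth function supported in $(0,1)$, and let $m=\lceil T^{1/(2\sigma+1)}\rceil$. For $\iota\in\{0,1\}^m$, take $g_{11}$ to be

$$
g^\iota(s)=c_0m^{-\sigma}\sum_{l=1}^m\iota_l\,B(ms/A-l+1).
$$

With $q=\lceil\sigma\rceil$, we have $\|g^\iota\|_{L^2}\le Cc_0m^{-\sigma}$ and $\|g^\iota\|_{H^q}\le Cc_0m^{q-\sigma}$. Interpolation gives $\|g^\iota\|_{H^\sigma}\le Cc_0$. All these parameters therefore lie in $\Theta_+$ when $c_0$ is small.

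By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), for $m\ge8$ we can choose $\iota=0$ and $H\ge2^{m/8}$ further vectors at pairwise Hamming distance at least $m/8$. The corresponding kernels have squared $L^2$ distances at least $cc_0^2m^{-2\sigma}$.

Under $\iota=0$, every intensity equals $\lambda_0=\varphi(\mu_0)\ge\varepsilon$. Under the other hypotheses only $\lambda_1$ changes. By the Lipschitz property, (C1) and Lemma 7,

$$
\mathrm{KL}(\mathbb P_\iota,\mathbb P_0)=\mathbb E_\iota\int_0^T\Big(\lambda_1\log\frac{\lambda_1}{\lambda_0}-\lambda_1+\lambda_0\Big)dt\le\mathbb E_\iota\int_0^T\frac{(\lambda_1-\lambda_0)^2}{\lambda_0}\,dt\le Cc_0^2Tm^{-2\sigma}\le Cc_0^2m .
$$

For small $c_0$ this is at most $(\log H)/16$, which proves the first claim.

For the second claim, use the semi-distance $\varrho(\theta,\theta')=\|\varphi(\mu+g_1)-\varphi(\mu'+g'_1)\|_{L^2[0,A]}$. By (A1), the difference quotients of $\varphi$ on $[\mu_0,\mu_0+1]$ are at least $\varepsilon/(b(2+R))$. The same hypotheses are therefore separated in $\varrho$ at order $m^{-\sigma}$. Under one of them, $\varrho(\hat\theta,\theta^*)^2\ge cm^{-2\sigma}$ with probability at least $3/4$.

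By Lemma 8, with probability at least $3/4$ there are at least $cT$ isolated events of type 1. The window of each contributes exactly $\varrho(\hat\theta,\theta^*)^2$ to $\int_0^T(\varphi(x_{\hat\theta})-\lambda_1)^2dt$. The two events hold together with probability at least $1/2$, which proves the second claim. ∎
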